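# Blockchain Participation Games with Upgraded Cohorts: Sharp Reward Premiums for Liveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blockchain participation games with upfront commitment, users with common costs abstain, register, or reserve capacity before independent random selection decides a threshold task. An equilibrium is *live* if the task can succeed. We ask whether liveness survives when the cohort improves through new users or higher selection probabilities. It need not: one better user can destroy every live pure equilibrium, and deciding whether such an equilibrium exists is NP-complete. We determine the exact worst-case reward increase that repairs the loss. If a live pure equilibrium existed, multiplying both rewards by $\frac{1+\sqrt5}{2}e^{2-\sqrt5}\approx1.2778$, or the registration reward alone by $\sqrt2$, gives the improved cohort a live pure equilibrium in which the most selectable users commit. Starting from a live mixed or correlated equilibrium, the factors are $4/3$ and $2$. All four are optimal as bounds uniform over all parameters. With zero registration reward, no increase is needed.

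## 1 Introduction

A committee task succeeds when enough of its randomly assigned operators are prepared to work. In Zhang's model [11], each qualified user abstains, registers without preparing, or commits capacity before assignment. On success, registrants receive $r_1$, and selected contributors also receive $r_2$. Zhang shows that equilibria can reverse the natural order, with a less selectable user committing while a more selectable one merely registers.

The qualified cohort may change after rewards are set. New operators qualify, and existing operators are selected more often. Such an *upgrade* can only help the task at fixed actions. We ask whether it can leave the game without a live equilibrium, and how much rewards must then rise. A related question concerns a fixed cohort: can a reversed order be the only way to keep the task alive?

Both failures occur because a contributor has two exits. Deterring abstention requires success to be likely enough. Deterring bare registration can require the contributor to be pivotal often enough. After an upgrade, one group may be too small for the first condition while the next is too large for the second.

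**Contributions.** *Loss of liveness.* A three-user example exhibits both failures. Sequential best responses always terminate, so in a game with no live pure equilibrium they end in all-abstention. Deciding whether a live pure equilibrium exists is NP-complete (Section 3).

*Sharp premiums.* Suppose the original cohort has a live equilibrium. The following factors guarantee that every upgrade has a live pure equilibrium whose contributors are its most selectable users (Sections 4–5).

| Original equilibrium | Multiply $r_1$ and $r_2$ by | Or multiply only $r_1$ by |
|---|---|---|
| Pure | $\rho=\frac{1+\sqrt5}{2}e^{2-\sqrt5}$ | $\sqrt2$ |
| Mixed or correlated | $4/3$ | $2$ |

The factors hold for every threshold, cohort size and selection vector, and for all common costs and public values. None can be lowered uniformly over these parameters. Starting from a pure or mixed Nash equilibrium, at least half of the success probability is retained. These guarantees concern reward rates and the existence of an equilibrium; they do not bound total outlay.

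*Smaller premiums.* When $r_1=0$, upgrades preserve liveness, neither reversal nor correlation is needed for it, and it is decidable in polynomial time. For large thresholds $k$ and selection probabilities at most $1/2$, a factor $1+O(k^{-1/2})$ on $r_1$ suffices (Section 5).

Proofs are collected in Appendix A.

**Related work.** Chaidos et al. [2] introduced blockchain participation games, adding random selection to threshold public goods [9]. In their heterogeneous two-action model without public value, all nontrivial pure equilibria have a selection-probability cutoff. Ferraioli et al. [7] obtain stake cutoffs in a different participation model. Zhang [11] proves a cutoff theorem for equilibria without bare registrants under a registration-dominance condition, and gives reversed equilibria with bare registrants. Those results describe the shape of equilibria. We bound the cost of requiring an ordered one, with no dominance condition and against all correlated equilibria.

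Chen et al. [3] give the closest negative results. For deterministic threshold projects with heterogeneous endowments and reward levels, they prove that existence of a successful equilibrium is NP-complete. They also observe that outside investment can destroy cooperation, and give interventions with additive guarantees. Our reduction uses a narrow feasibility window, as theirs does, but our users differ only in selection probability.

Gaps between pure and randomized equilibria have been studied in contract design [1,6]. In particular, Dütting et al. [6] scale a contract to obtain a good pure equilibrium, using a potential function and XOS rewards. Threshold success with $k\ge2$ is not XOS, and our argument instead compares two consecutive groups of top users. Kukushkin [8] proves best-response convergence in aggregative games with monotone incentives. Here incentives can first rise and then fall, as in the symmetric threshold games analyzed in [10].

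## 2 The Model

We use the game of [11].

**Users, strategies, and parameters.** A *cohort* is a vector $1>q_1\ge\dots\ge q_n>0$, indexed by $[n]=\{1,\dots,n\}$. Each user chooses abstention ($\mathtt a$) at no cost, bare registration ($\mathtt b$) at cost $\alpha>0$, or commitment ($\mathtt c$) at cost $\alpha+\beta$, where $\beta>0$. Users choosing $\mathtt c$ form the contributor set $C$, and $C_{-i}=C\setminus\{i\}$.

User $i$ is then selected with probability $q_i$, independently of everything else. The task succeeds if at least $k$ contributors are selected, where $1\le k\le n$. Success pays $v\ge0$ to everyone, $r_1\ge0$ to users choosing $\mathtt b$ or $\mathtt c$, and a further $r_2\ge0$ to selected contributors. Failure pays nothing. Put $R=r_1+r_2+v$.

**Selection and success.** Let $\Sigma(j,S)$ and $P(j,S)$ be the probabilities that exactly $j$ and at least $j$ members of $S$ are selected. We use the same notation for a vector of selection probabilities. For $i\notin S$,

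$$
\begin{aligned}
P(k,S\cup\{i\})&=P(k,S)+q_i\Sigma(k-1,S),\\
\Sigma(j,S\cup\{i\})&=q_i\Sigma(j-1,S)+(1-q_i)\Sigma(j,S).
\end{aligned}\tag{1}
$$

By Newton's inequalities, $\Sigma(j,S)$ is log-concave in $j$. For the top $m$ users, write

$$P_m=P(k,[m]),\qquad \sigma_m=\Sigma(k-1,[m]),\qquad \pi_m=P_m-P_{m-1}=q_m\sigma_{m-1}.$$

**Payoffs.** Consider a user with selection probability $t$. Suppose at least $k$ other contributors are selected with probability $p$, and exactly $k-1$ with probability $\sigma$. The three actions pay

$$vp,\qquad (r_1+v)p-\alpha,\qquad (r_1+v)p+t(R\sigma+r_2p)-\alpha-\beta .$$

Thus commitment is a best response exactly when

$$g(t,\sigma,p):=t(R\sigma+r_2p)-\beta-\max\{\alpha-r_1p,0\}\ \ge\ 0. \tag{2}$$

Write $g_i(S)=g(q_i,\Sigma(k-1,S),P(k,S))$. Rank $m$ is *willing* if $g_m([m-1])\ge0$, that is, if

$$R\pi_m+q_mr_2P_{m-1}\ge\beta\quad\text{and}\quad R\pi_m+(q_mr_2+r_1)P_{m-1}\ge\alpha+\beta. \tag{3}$$

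A willing rank is at least $k$, and it remains willing when rewards increase.

**Liveness, order, and upgrades.** A correlated equilibrium is a distribution over action profiles in which each recommended action is a best response conditional on that recommendation. Pure and mixed Nash equilibria are special cases. An equilibrium is *live* if its success probability is positive. The only pure equilibrium that can fail to be live is all-abstention.

An *ordered equilibrium* is a pure equilibrium in which every contributor is at least as selectable as every other user. Ties may be split.

A cohort $q$ *upgrades* a cohort $q^\circ$ of size $n^\circ$ if $n\ge n^\circ$ and $q_i\ge q_i^\circ$ for $i\le n^\circ$. Admitting users and raising probabilities are upgrades, and every cohort upgrades itself. The parameters $k,\alpha,\beta,v$ stay fixed.

The first lemma restates the boundary-user argument of [11, Lemma 4].

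**Lemma 1 (Rank test).** *If $i,j\in C$ and $q_i\ge q_j$, then $g_i(C_{-i})\ge g_j(C_{-j})$. A live ordered equilibrium exists iff some rank is willing. If $M$ is the largest willing rank, one such equilibrium has $C=[M]$.*

**Lemma 2 (Concavity).** *Let $S_{k-1}\subset S_k\subset\dots\subset S_L$ be sets of users with $|S_j|=j$. The numbers $P(k,S_j)$ increase strictly from zero, and the piecewise-linear function through the points $(P(k,S_j),\Sigma(k-1,S_j))$ is concave.*

For the chain $S_j=[j]$, we call this function the *envelope* $f$ of the cohort.

## 3 Loss of Liveness

**Example 1 (One better user).** Take $k=1$, $v=r_2=0$, $r_1=160$, $\alpha=40$ and $\beta=29$. A contributor stays iff $160$ times the success probability is at least $69$ and $160$ times her probability of being the only selected contributor is at least $29$. For two incumbents with probability $1/4$, these quantities are $70$ and $30$. Full contribution is therefore a strict equilibrium.

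Now admit a newcomer with probability $x\in\{3/10,\,2/5\}$. Nobody commits alone, since $160x<69$. No incumbent commits beside the newcomer, since $40(1-x)<29$. The only remaining live candidate has both incumbents committing and the newcomer registering. Her gain from committing is then $90x-29$.

For $x=3/10$, the unique live pure equilibrium is reversed. For $x=2/5$, there is no live pure equilibrium.

The second outcome also arises under adjustment. In a *best-response step*, one user who is not playing a best response switches to one.

**Theorem 1 (Convergence).** *For all parameters, every sequence of best-response steps is finite. If there is no live pure equilibrium, every maximal sequence ends in all-abstention.*

Since reversed equilibria can be indispensable, the rank test does not decide liveness. No efficient test does unless P = NP.

**Theorem 2 (Complexity of liveness).** *For rational inputs in binary, deciding whether a live pure equilibrium exists is NP-complete. Hardness holds with $k=1$, $v=r_2=0$ and all $q_i\in[1/2,5/8]$.*

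## 4 Reward Premiums for Pure Equilibria

### 4.1 Two comparison lemmas

At a given success probability, the top users provide the most pivotal mass. This follows from a prefix-mixture argument analogous to Cumani's for sums of exponential variables [4].

**Lemma 3 (Envelope bound).** *Let $k-1\le\ell\le n$ and $0\le x_i\le q_i$ for $i\le\ell$. Then $(P(k,x),\Sigma(k-1,x))$ belongs to the convex set $\{(p,\sigma):0\le p\le P_\ell,\ \sigma\le f(p)\}$.*

In a pure profile, the least selectable contributor faces only users at least as selectable as herself. This gives a second bound, which separates the two rows of our table.

**Lemma 4 (Logarithmic bound).** *Suppose also that $x_1\ge\dots\ge x_\ell\ge t>0$. If $k\le m\le\ell$ and $p:=P(k,x)\le P_m$, then*

$$\frac{t\,\Sigma(k-1,x)}{p}\ \le\ \frac{t\,\sigma_m}{P_m}+\ln\frac{P_m}{p}.$$

### 4.2 The optimal factors

Let $\varphi=(1+\sqrt5)/2$ and $\rho=\varphi e^{2-\sqrt5}=1.2778\ldots$

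**Theorem 3 (Repair of pure equilibria).** *Suppose $q^\circ$ has a live pure equilibrium under $(r_1,r_2)$, with contributor set $C$ and least selectable contributor $i$. Then every upgrade of $q^\circ$ has a live ordered equilibrium under each of the schemes*

$$(\rho r_1,\rho r_2)\qquad\text{and}\qquad(\sqrt2\,r_1,r_2).$$

*The equilibrium of Lemma 1 succeeds with probability at least $\max\{P(k,C_{-i}),\,P(k,C)/2\}$, where both terms are computed in $q^\circ$.*

The new rewards do not depend on the upgrade. Taking $q=q^\circ$ also bounds what reversal can save. For a fixed ratio between the rewards, the rank test approximates within $\rho$ the smallest scale admitting a live pure equilibrium.

**Theorem 4 (Sharpness).** *For every $1\le\gamma<\rho$, each of the following occurs for some parameters.*

1. *A homogeneous cohort supports full contribution under $(r_1,r_2)$, but a homogeneous upgrade of the same size has no live pure equilibrium under $(\gamma r_1,\gamma r_2)$.*
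2. *A cohort has a live pure equilibrium under $(r_1,r_2)$, but no live ordered equilibrium under $(\gamma r_1,\gamma r_2)$.*

*Both statements also hold for every $1\le\gamma<\sqrt2$ with the scheme $(\gamma r_1,r_2)$.*

These instances have large thresholds and selection probabilities close to one.

**Remark 1 (Retained success probability).** The fraction $1/2$ is also optimal. Take $r_1=r_2=0$, $v=1$, and $k+1$ users with probability $x=k/(k+1)$. Let $\alpha+\beta=kx^k(1-x)$. Full contribution is an equilibrium with success probability $x^k(1+x)$. Since this $x$ uniquely maximizes $kx^k(1-x)$, any slight increase makes rank $k+1$ unwilling. Pure equilibria then succeed with probability at most about $x^k$, and $1+x\to2$ as $k\to\infty$.

## 5 Mixed and Correlated Equilibria

Randomization can place a user's beliefs between two consecutive group sizes, so replacing it can cost more.

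**Theorem 5 (Repair of correlated equilibria).** *Suppose $q^\circ$ has a live correlated equilibrium under $(r_1,r_2)$. Then every upgrade has a live ordered equilibrium under each of*

$$(\tfrac43r_1,\tfrac43r_2)\qquad\text{and}\qquad(2r_1,r_2).$$

*If the original is a mixed Nash equilibrium, the equilibrium of Lemma 1 retains at least half of its success probability. Neither factor can be lowered, even for mixed Nash equilibria, an unchanged cohort of at most three users, and an arbitrary live pure equilibrium as the target.*

**Corollary 1 (Zero registration reward).** *Let $r_1=0$. A live correlated equilibrium exists iff a live ordered equilibrium exists. This property is preserved by upgrades and is decidable in polynomial time for rational inputs.*

*Proof.* The scheme $(2r_1,r_2)$ equals $(r_1,r_2)$. All tests (3) can be evaluated using (1). ∎

Zhang [11] shows that under homogeneous selection, some minimum-outlay scheme for full contribution has $r_1=0$. By Corollary 1, that scheme retains a live equilibrium after every upgrade, including heterogeneous ones.

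The premium is also small for reliable tasks and for large committees with moderate selection probabilities.

**Proposition 1 (Smaller premiums).**

1. *In Theorem 3, if $P(k,C_{-i})>0$, multiplying both rewards by $P(k,C)/P(k,C_{-i})$ suffices.*
2. *There are absolute constants $K,k_0$ such that, in Theorem 5, multiplying only $r_1$ by $1+Kq_1/\sqrt k$ suffices whenever $k\ge k_0$ and the upgraded cohort has $q_1\le1/2$.*

**Remark 2 (Coarse correlation).** No constant factor extends Theorem 5 to coarse correlated equilibria, which only deter deviations to a fixed action. Take $k=1$, $q_i=1/2$, $v=r_2=0$, $r_1=4$, $\alpha=1$ and $\beta=n\ge3$. With probability $1/2$, everyone abstains. Otherwise a uniformly random user commits and the rest register. Each user earns zero, and no fixed action earns more. Yet a live pure equilibrium needs a registration reward of at least $\alpha+\beta=n+1$.

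## 6 Conclusion

Paying for registration makes pure-equilibrium liveness nonmonotone in the cohort and hard to decide. It can also make a reversed order indispensable. A bounded reward increase always restores an ordered equilibrium. The optimal uniform factors are $\rho$ and $\sqrt2$ for pure equilibria, and $4/3$ and $2$ for mixed or correlated equilibria. Without a registration reward, no increase is needed.

**Future work.** For $k\ge2$, all-abstention remains an equilibrium after repair, and Theorem 1 does not identify which equilibrium is reached. It is open what premium keeps every best-response path from the old equilibrium live. Sharp pure-equilibrium factors for each fixed $k$, and extensions to user-specific costs, are also open.

## A Deferred Proofs

### A.1 The rank test and concavity

*Proof (Lemma 1).* Let $X_S$ count the selected members of $S$. By (1) and (2), $g_i(C_{-i})$ is the minimum of

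$$q_i\,\mathbb E\psi_{r_1+v}(X_{C_{-i}})-\beta\quad\text{and}\quad q_i\,\mathbb E\psi_v(X_{C_{-i}})+r_1P(k,C)-\alpha-\beta,$$

where $\psi_a(X)=r_2\mathbf 1[X\ge k-1]+a\mathbf 1[X=k-1]$. For any $\psi\ge0$ and distinct $i,j\in C$, conditioning gives

$$q_i\,\mathbb E\psi(X_{C_{-i}})-q_j\,\mathbb E\psi(X_{C_{-j}})=(q_i-q_j)\,\mathbb E\psi(X_{C\setminus\{i,j\}}).$$

This proves the first claim.

The $m$ contributors of a live ordered equilibrium have probabilities $q_1,\dots,q_m$, so rank $m$ is willing. Conversely, let $M$ be the largest willing rank. The first claim makes commitment a best response for every member of $[M]$. For $j>M$, we have $g_j([M])\le g_{M+1}([M])<0$. Assigning these users the better of $\mathtt a$ and $\mathtt b$ gives an equilibrium, which is live because $M\ge k$. ∎

*Proof (Lemma 2).* For $j\ge k-1$, the mass $\Sigma(k-1,S_j)$ is positive. By (1), the tails increase strictly, and the segment from $S_j$ to $S_{j+1}$ has slope

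$$\frac{\Sigma(k-2,S_j)}{\Sigma(k-1,S_j)}-1. \tag{4}$$

Adding a user with probability $x$ changes the ratio to

$$\frac{x\Sigma(k-3,S_j)+(1-x)\Sigma(k-2,S_j)}{x\Sigma(k-2,S_j)+(1-x)\Sigma(k-1,S_j)},$$

which is no larger, by log-concavity. ∎

### A.2 Loss of liveness

*Proof (Theorem 1).* An infinite sequence contains a cycle. While $C$ is constant, each user moves at most once, so the cycle changes $C$. Among users whose membership changes, let $i$ be most selectable. Consider a step at which $i$ leaves a contributor set $C$. Then $g_i(C_{-i})<0$.

Let $j$ be the last entrant before this step, in cyclic order. That entry creates a set $C^+\supseteq C$ with $g_j(C^+_{-j})\ge0$. Lemma 1 gives $g_i(C^+_{-i})\ge0$.

The next entrant $j'$ joins a set $C^-\subseteq C_{-i}$. Thus $g_i(C^-)\ge g_{j'}(C^-)\ge0$, which forces $|C^-|\ge k-1$.

Extend $C^-\subseteq C_{-i}\subseteq C^+_{-i}$ to a chain as in Lemma 2, with interpolant $\tilde f$. By (2), the function $p\mapsto g(q_i,\tilde f(p),p)$ is concave. It is nonnegative at the two outer sets and negative at the middle one, a contradiction. The second claim follows because maximal sequences end in pure equilibria. ∎

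*Proof (Theorem 2).* A profile can be checked in polynomial time using (1). For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_L$, total $a$, and integer target $1\le T\le a$. Append $L+1$ zeros, and put $\varepsilon=1/(4a^2)$. Create one user per number, with $q_i=(1+\varepsilon a_i)/2\le5/8$. Set $k=r_1=1$, $v=r_2=0$, and

$$\beta=2^{-L-1}\big(1-\varepsilon(T+\tfrac12)\big),\qquad \alpha+\beta=1-2^{-L-1}\big(1-\varepsilon(T-\tfrac12)\big).$$

Then $\alpha>0$ and $\beta\ge\frac58\,2^{-L-1}$. A set $C$ fails with probability $F=2^{-|C|}G$, where $G=\prod_{i\in C}(1-\varepsilon a_i)\in[3/4,1]$. With $a(C)=\sum_{i\in C}a_i$, the Bonferroni inequalities give

$$1-\varepsilon a(C)\le G\le1-\varepsilon a(C)+\varepsilon/8. \tag{5}$$

In a live equilibrium, deterring abstention requires $1-F\ge\alpha+\beta$. Hence $|C|\ge L+1$, so $C$ contains a user with probability $1/2$. That user is the only selected contributor with probability $F$, so deterring bare registration requires $F\ge\beta$. This forces $|C|=L+1$. The two inequalities and (5) now give $T-\frac12\le a(C)\le T+\frac58$, so $a(C)=T$.

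Conversely, pad a solution with zeros to a set $C$ of size $L+1$, and let everyone else register. By (5), $1-F\ge\alpha+\beta$ and $F\ge\beta$. Nobody prefers abstention. Contributors stay because $q_iF/(1-q_i)\ge F\ge\beta$. Bare registrants stay because $q_jF\le\frac58\,2^{-L-1}\le\beta$. ∎

### A.3 Reward premiums for pure equilibria

*Proof (Lemma 3).* The stated set is convex by Lemma 2. It contains $(P_j,\sigma_j)$ for $0\le j\le\ell$, including the point $(0,0)$ when $j<k-1$. By separation, it suffices to show that every linear combination $F(x)$ of $P(k,x)$ and $\Sigma(k-1,x)$ is maximized over the box $\prod_{i\le\ell}[0,q_i]$ at a prefix $[j]$.

Since $F$ is affine in each coordinate, some vertex maximizes it. Identify vertices with sets $S\subseteq[\ell]$, and choose a maximizer with least index sum. Suppose $j<i$, $j\notin S$ and $i\in S$. By (1), there is a number $\Delta$ depending only on $S_{-i}$ such that

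$$F(S)=F(S_{-i})+q_i\Delta,\qquad F(S_{-i}\cup\{j\})=F(S_{-i})+q_j\Delta.$$

If $\Delta\le0$, then $S_{-i}$ is a maximizer. If $\Delta>0$, then $S_{-i}\cup\{j\}$ is one. Both have smaller index sum, so $S$ is a prefix. ∎

*Proof (Lemma 4).* We have $P(k,(x_1,\dots,x_m))\le p\le P_m$. Hence some $x'$ on the segment from $(x_1,\dots,x_m)$ to $(q_1,\dots,q_m)$ satisfies $P(k,x')=p$. The vector $(x',x_{m+1},\dots,x_\ell)$ is a sorted cohort dominating $x$, and its envelope takes the value $\Sigma(k-1,x')$ at $p$. Lemma 3 gives $\Sigma(k-1,x)\le\Sigma(k-1,x')$.

It remains to show that

$$\Psi(\cdot)=\frac{t\,\Sigma(k-1,\cdot)}{P(k,\cdot)}+\ln P(k,\cdot)$$

does not decrease from $x'$ to $(q_1,\dots,q_m)$. Fix a coordinate $\xi\ge t$, and let $S$ denote the others. By (1),

$$
\begin{aligned}
P(k,\cdot)^2\,\frac{\partial\Psi}{\partial\xi}
={}&\big[t\Sigma(k-2,S)+(1-t)\Sigma(k-1,S)\big]P(k,S)\\
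&+(\xi-t)\Sigma(k-1,S)^2\ \ge\ 0 .
\end{aligned}
$$

All coordinates remain at least $t$ along the segment, which proves the claim. ∎

*Setup for the upper bounds.* Fix a live correlated equilibrium of $q^\circ$ and an upgrade $q$. From now on, $P_j,\sigma_j,\pi_j$ and $f$ refer to $q$.

List the original selection probabilities of the users who commit with positive probability as $x_1\ge\dots\ge x_{\ell+1}=t$. Then $\ell\ge k-1$ and $x_j\le q_j$ for all $j\le\ell+1$. Let $(p,\sigma)$ be the beliefs of the last of these users, conditional on being told to commit. Under the original rewards, $g(t,\sigma,p)\ge0$. Applying Lemma 3 to each possible set of other contributors and averaging gives $p\le P_\ell$ and $\sigma\le f(p)$.

If $p=0$, then $P_k=\pi_k=q_k\sigma_{k-1}\ge t\sigma$. Rank $k$ is willing without any reward increase, and $P_k\ge p+t\sigma$. All claimed guarantees hold in this case.

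Assume $p>0$, and choose $k\le m\le\ell$ with $P_{m-1}<p\le P_m$. Define

$$w=\frac{P_m}{p},\qquad s=w-1,\qquad h=\frac{\pi_m}{p},\qquad z=\frac{\pi_{m+1}}{p},\qquad y=\frac{t\sigma}{p}.$$

Then $0\le s<h\le w$ and $z>0$. Since $f(p)=\frac sh\sigma_{m-1}+(1-\frac sh)\sigma_m$ and $q_m\ge q_{m+1}\ge t$,

$$y\le\frac sh\,h+\Big(1-\frac sh\Big)z. \tag{6}$$

Put $A=y-s$ and $E=s+z-y$. Thus $z=A+E$, and (6) says $E\ge sz/h$.

**Lemma 5 (Two consecutive ranks).** *Raise the rewards to $(r_1+\delta,r_2+\delta')$, where $\delta,\delta'\ge0$.*

1. *If rank $m$ or $m+1$ is willing, the largest willing rank $M$ satisfies $P_M\ge\max\{p,(p+t\sigma)/2\}$.*
2. *If neither is willing, then $s,A,E>0$, $z<y$, and*
$$\delta<r_1\kappa,\qquad\text{where }\kappa:=\frac{As}{wE+zA}.$$
*If moreover $(\delta,\delta')=\theta(r_1,r_2)$, then $A>\theta w$.*

*Proof.* Keep $R$ for its original value. Put $\bar r=tr_2$, $d=v+(1-t)r_2$ and $\eta=t\delta'$. Then $R=r_1+\bar r+d$, and its new value is at least $R+\delta+\eta$. The inequality $g(t,\sigma,p)\ge0$ reads

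$$\beta/p\le Ry+\bar r,\qquad(\alpha+\beta)/p\le Ry+\bar r+r_1. \tag{7}$$

Suppose rank $m+1$ is unwilling. Then

$$(R+\delta)z+\bar rw<Ry+\bar r, \tag{8}$$

since otherwise (7) and $w\ge1$ would give both tests in (3). In particular $z<y$, so (6) forces $s>0$ and $h>y$.

For part 1, we have $P_M\ge P_m\ge p$. If $m+1$ is willing, then $P_M/p\ge w+z\ge1+y$. Otherwise $w\ge h>y$ and $w\ge1$, so $P_M/p\ge w\ge(1+y)/2$.

For part 2, (6) gives

$$\frac sh\big[Rh+\bar r(w-h)\big]+\Big(1-\frac sh\Big)\big[Rz+\bar rw\big]\ge Ry+\bar r .$$

By (8), the first bracket exceeds $Ry+\bar r$. Since $w-h=P_{m-1}/p$, rank $m$ passes the first test in (3). It must fail the second, so

$$(R+\delta+\eta)h+(\bar r+\eta+r_1+\delta)(w-h)<Ry+\bar r+r_1. \tag{9}$$

With $B=y-z>0$ and $D=h-y>0$, inequalities (8) and (9) become

$$\delta z+\bar rE<(r_1+d)B,\qquad(\delta+\eta)w+dD<(r_1+\bar r)A. \tag{10}$$

The second gives $A>0$, and $E\ge sz/h>0$. Multiply the first by $A$ and the second by $E$, and add. Using $B+E=s$, we get

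$$\delta(wE+zA)+\eta wE+d(DE-AB)<r_1As .$$

Expansion gives $DE-AB=hE-sz\ge0$, so $\delta<r_1\kappa$. Under proportional scaling, $\delta+\eta=\theta(r_1+\bar r)$, and the second inequality in (10) gives $A>\theta w$. ∎

*Proof (Theorem 3).* Here $p=P(k,C_{-i})$ and $p+t\sigma=P(k,C)$. By Lemma 5, it suffices to exclude the case that both ranks are unwilling. In that case $r_1>0$ and $s,A>0$.

Lemma 4 gives $y\le z/w+\ln w$. Put $\chi=w(s-\ln w)$. Then $z\ge wA+\chi$ and $E\ge sA+\chi$, so

$$\kappa\le\frac{s}{H(A)},\qquad H(A):=ws+\chi+w\Big(A+\frac\chi A\Big).$$

Moreover, $\chi=w\int_0^s\frac{\xi}{1+\xi}\,d\xi\ge s^2/2$. Therefore

$$H(A)\ge w(s+2\sqrt\chi)\ge(1+\sqrt2)\,ws. \tag{11}$$

*Registration reward only.* By (11), $\kappa\le\sqrt2-1$. This contradicts $\delta<r_1\kappa$ for $\delta=(\sqrt2-1)r_1$.

*Both rewards.* Let $\theta=\rho-1>0.277$. Lemma 5 gives $\theta<\kappa$ and $A>\theta w$. We obtain a contradiction by proving $\theta H(A)\ge s$.

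If $s\ge1/2$, then (11) gives $H(A)>3.62s>s/\theta$.

Suppose $s<1/2$. The ratio $\chi/w^2=(s-\ln w)/w$ has derivative $(\ln w)/w^2\ge0$. At $s=1/2$, it is below $0.064<\theta^2$. Hence $\sqrt\chi<\theta w<A$. Since $H$ increases on $[\sqrt\chi,\infty)$, we have $H(A)\ge H(\theta w)$. With $Y=\rho w=1+s+\theta w$,

$$
\begin{aligned}
\theta H(\theta w)-s&=\theta ws+\theta^2w^2+\rho\chi-s\\
&=Y\Big[\ln\rho-\Big(\ln Y-\frac{(Y-1)^2}{Y}\Big)\Big].
\end{aligned}
$$

The function $\ln Y-(Y-1)^2/Y$ has derivative $(1+Y-Y^2)/Y^2$. Its maximum over $Y>0$ is attained at $\varphi$ and equals $\ln\varphi+2-\sqrt5=\ln\rho$. The bracket is therefore nonnegative. ∎

*Proof (Theorem 4).* Set $v=0$, $r_1=1$ and $r_2=r$. Fix $0<\nu<\mu$ with $(1+r)\mu<2$. Call a user *low* if her probability is $1-\mu/k$, and *high* if it is $1-\nu/k$. As $k\to\infty$, the number of unselected users among $k+O(1)$ users of one type converges to a Poisson variable with mean $\mu$ or $\nu$, respectively.

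The original cohort consists of $k+1$ low users. For a set $S$ of $k$ of them, put

$$\alpha=P(k,S),\qquad\beta=(1-\mu/k)\big[(1+r)\Sigma(k-1,S)+rP(k,S)\big].$$

Full contribution is an equilibrium, because (2) holds with equality. In the limit,

$$\beta\to e^{-\mu}\big(\mu+r(1+\mu)\big),\qquad\alpha+\beta\to e^{-\mu}(1+r)(1+\mu).$$

For statement 1, use the upgrade with $k+1$ high users. All of its pure equilibria are ordered.

For statement 2, add $k$ high users to the original cohort. Let the low users commit and the high users register. Registration beats abstention because the success probability exceeds $\alpha$. A high user's gain from committing tends to $e^{-\mu}((1+r)\mu^2/2-\mu)<0$. This profile is thus a live equilibrium for large $k$.

Now use rewards $(\gamma,r)$ with $\gamma\ge1$. In both cohorts, rank $k$ fails the second test in (3) and rank $k+1$ fails the first, for large $k$, provided that

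$$
\begin{aligned}
e^{-\nu}(\gamma+r)&<e^{-\mu}(1+r)(1+\mu),\\
e^{-\nu}\big(\gamma\nu+r(1+\nu)\big)&<e^{-\mu}\big(\mu+r(1+\mu)\big).
\end{aligned}\tag{12}
$$

By (4) and concavity, all envelope slopes beyond $P_k$ are at most $\nu/2-1+o(1)$. Since $(\gamma+r)\nu<2\gamma$, the quantity $(\gamma+r)\sigma_j+rP_j$ decreases for $j\ge k$. Every later rank therefore fails the first test as well. By Lemma 1, it remains to satisfy (12).

*Both rewards.* Take $r=0$, $\mu=\varphi^{-1}$ and $\nu=\varphi^{-2}$. Both inequalities read $\gamma<\varphi e^{\nu-\mu}=\rho$. Since $r=0$, the scheme $(\gamma,r)$ scales both rewards.

*Registration reward only.* Take $r=1/\mu$ and $\nu=\tau\mu$, where $\tau=\sqrt2-1$ and $\mu<1$. After subtracting $1/\mu$ from each side and dividing the second inequality by $\mu$, they become

$$\gamma-\tau<1+O(\mu),\qquad\gamma\tau-\tau^2/2<1/2+O(\mu).$$

Since $1+\tau=(1+\tau^2)/(2\tau)=\sqrt2$, both hold for any $\gamma<\sqrt2$ once $\mu$ is small enough. Fix such a $\mu$, and then take $k$ large. ∎

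### A.4 Mixed and correlated equilibria

*Proof (Theorem 5).* Suppose both ranks in Lemma 5 are unwilling. From $E\ge sz/h\ge s(A+E)/w$, we obtain $E\ge sA$ and $z\ge wA$. Thus

$$\kappa\le\frac{s}{w(s+A)}<1,$$

which contradicts $\delta<r_1\kappa$ for $\delta=r_1$. If both rewards are multiplied by $4/3$, then $A>w/3$, and

$$\kappa<\frac{3s}{(1+s)(1+4s)}\le\frac13,$$

because $(1+s)(1+4s)-9s=(1-2s)^2$. This contradicts $\delta<r_1\kappa$ for $\delta=r_1/3$.

In a mixed Nash equilibrium, other users' actions are independent of the distinguished user's action. The success probability is therefore at most $p+t\sigma$, and Lemma 5(1) gives the retention bound.

*Sharpness of $4/3$.* Take $n=2$, $k=1$, $q_1=q_2=1/2$, $v=r_2=0$, $r_1=3$ and $\alpha=\beta=1$. Let each user commit with probability $2/3$ and otherwise abstain. Then $p=1/3$, $\sigma=2/3$, and all three actions pay zero. A pure equilibrium with one contributor needs $r_1/2\ge2$, and one with two contributors needs $r_1/4\ge1$. Either requires $r_1\ge4$.

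*Sharpness of $2$.* Fix $1\le\gamma<2$ and $\gamma-1<\lambda<1$. For small $\varepsilon>0$, take $n=3$, $k=2$, $v=0$, $r_1=1$, and

$$r_2=\lambda/\varepsilon^2,\qquad q_1=1-\varepsilon^2,\qquad q_2=q_3=t=1-3\varepsilon^2 .$$

User 1 commits. Users 2 and 3 commit with probability $(1-\varepsilon)/t$ and otherwise abstain. Each of these two has beliefs $p=(1-\varepsilon^2)(1-\varepsilon)$ and $\sigma=1-\varepsilon^3-p$. Set

$$\alpha=p,\qquad\beta=t\big(\sigma+r_2(1-\varepsilon^3)\big)=tr_2+(1-\lambda)\varepsilon+O(\varepsilon^2).$$

Both are then indifferent among all three actions, and $\alpha+\beta=tr_2+1+O(\varepsilon)$. For user 1, bare registration pays $(1-\varepsilon)^2-\alpha<0$, while commitment pays

$$1+r_2(1-\varepsilon^2)^2-\alpha-\beta+O(\varepsilon)=\lambda+O(\varepsilon)>0 .$$

The profile is therefore a live mixed equilibrium.

Now raise $r_1$ to $\gamma$. With exactly two contributors, each receives an expected reward of at most

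$$(\gamma+r_2)q_1t=tr_2+\gamma-\lambda+O(\varepsilon^2)<\alpha+\beta,$$

so each prefers abstention. With three contributors, user 3's additional reward over bare registration is at most $tr_2+4\gamma\varepsilon^2<\beta$. No live pure equilibrium exists. ∎

*Proof (Proposition 1).* In each part, suppose both ranks in Lemma 5 are unwilling.

For part 1, the scaling factor is $1+y$. Lemma 5 would give $y-s=A>yw$, which is impossible.

For part 2, the inequalities $E\ge sz/h$ and $A<z$ give

$$\kappa\le\frac{As}{wE}<\frac hw\le\frac{q_1\sigma_{m-1}}{P_m}.$$

Also, $z<y$ implies $\sigma_m<\sigma\le f(p)$, so $\sigma_m<\sigma_{m-1}$. Let $X$ count the selected users in $[m-1]$. By (4), $\Pr[X=k-2]<\Pr[X=k-1]$. Log-concavity then places every mode of $X$ at or above $k-1$.

Darroch's theorem [5] states that each mode of a sum of independent Bernoulli variables is within one of its mean. Hence $\mathbb EX\ge k-2$, and $q_1\le1/2$ gives $\operatorname{Var}X\ge(k-2)/2$. By the Berry–Esseen theorem, the distribution function of $X$ is uniformly within $O(k^{-1/2})$ of the normal distribution function with the same mean and variance. Consequently,

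$$\sigma_{m-1}=O(k^{-1/2}),\qquad P_m\ge\Pr[X>k-1]\ge\tfrac12-O(k^{-1/2}),$$

with absolute constants. Thus $\kappa\le Kq_1/\sqrt k$ for $k\ge k_0$. This contradicts $\delta<r_1\kappa$ for $\delta=r_1Kq_1/\sqrt k$. ∎
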